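\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newenvironment{proof}{\par\noindent{\sc Proof.}\ \rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newcommand{\ld}[1]{\mathrm{depth}_{#1}}
\newcommand{\nn}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Logical Depth of the Prefixes of an Infinite Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logical depth of a string at significance $b$ is the least running time
of a $b$-incompressible program for it. When time is measured on the scale
of the Busy Beaver function $BB$, the graph of this function of $b$ can have
essentially any nonincreasing shape. We ask which graphs can occur together,
for all prefixes of one infinite sequence, and answer with precision $o(n)$
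in both coordinates, where $n$ is the length of the prefix.
Label each position either as free or by a nonnegative integer that is at most
the number of earlier free positions. Every sequence has such a labeling for
which, with precision $O(\log^2 n)$, the depth of its $n$-bit prefix at
significance $b$ is $BB$ of the $(b+1)$st largest integer label in that prefix.
Conversely, every such labeling belongs to some sequence with precision
$O(n^{3/4})$, and with precision $O(\log n)$ if it is computable.
We derive three consequences, each of which fails for unrelated strings.
If the rescaled graphs of the prefixes converge, then the limit is convex.
For fixed $0<\eps<1$, the largest depth that all long prefixes can have at
significance $\eps n$ is $BB((1-\sqrt{\eps})^2n+o(n))$. Finally, all long
prefixes can have a drop of height $\gamma n$ on the Busy Beaver scale, of
width $o(n)$ and at significance $\Omega(n)$, if and only if $\gamma<1/4$.
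\end{abstract}

\section{Introduction}

A string is logically deep if all of its nearly incompressible programs are
slow. How much compressibility is tolerated is a parameter, the significance,
so the logical depth of a string is a graph rather than a number.

Antunes, Souto, and Vit\'anyi \cite{ASV13} studied how high this graph can be
and how abruptly it can fall. Their Theorem~3 concerns strings
$x_1,x_2,\ldots$, each one bit longer than its predecessor, whose depth
collapses when the significance is raised by one. Nothing but length ties
$x_{j+1}$ to $x_j$. What remains possible if $x_{j+1}$ has to be $x_j$ with a
bit appended? This is the situation of a record that grows and whose past
cannot be revised. It may be extremely deep now and then. We want to know how
deep, and how unstable, it can be all the time, and more generally how its
graph of logical depth can evolve.

\subsection{Related Work}
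Logical depth is due to Bennett \cite{Be88}; see also \cite{LV08},
Section~7.7. The work in \cite{ASV13} was continued in \cite{ASV17}, and a
correction is discussed in \cite{Vi19}. Our proofs do not depend on these
three papers.

Write $D_b(x)$ for the least $k$ such that the depth of $x$ at significance
$b$ is at most $BB(k)$. For a single string of length $n$ this function is
well understood. With precision $O(\log n)$ its graph is that of
sophistication \cite{ABST17} and carries the same information as Kolmogorov's
structure function; see the survey \cite{VS17}. Therefore the theorem of
Vereshchagin and Vit\'anyi on the shapes of structure functions \cite{VV04}
applies. For every $k\le n$, every nonincreasing curve that starts at height
at most $k$ and reaches zero by $b=n-k$ is the graph of some $n$-bit string,
up to $O(\log n)$ plus the complexity of the curve. In particular, the maximum
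of $D_{\eps n}(x)$ is $(1-\eps)n+O(\log n)$, and this entire height can be lost
within $O(\log n)$ bits of significance.

The depth of infinite sequences was studied in
\cite{Be88,JLL94,AMSV09,MS17}. For example, Moser and Stephan \cite{MS17}
showed that depth at linear significance corresponds to highness in the Turing
degrees. These papers compare the depth of prefixes with computable time
bounds, and every such bound is $O(\log n)$ on the Busy Beaver scale. On that
scale B\'edard \cite{Be20} proved a chain rule for the time-bounded complexity
of a pair of strings. We know of no earlier description of the graphs that
the prefixes of a sequence can have jointly.

\subsection{Results}
We show that each bit of a sequence can be given a depth of its own, once and
for all. Some positions are {\em free}: they hold new information. Every other
position has an integer label $k$, which means informally that its bit is
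redundant for a program that may run for $BB(k)$ steps. A labeling is
{\em admissible} if no integer label exceeds the number of free positions
before it. For every sequence there is an admissible labeling such that
sorting the integer labels of the first $n$ positions gives the graph of the
$n$-bit prefix, with precision $O(\log^2 n)$ (Theorem~\ref{th.label}).
Conversely, every admissible labeling arises in this way with precision
$O(n^{3/4})$, and every computable one with precision $O(\log n)$
(Theorem~\ref{th.realize}).

This reduces questions about the prefixes $X_n$ of a sequence $X$, with
precision $o(n)$, to counting. The table compares the answers with those for
unrelated strings, one of each length. Here $0<\eps<1$ is fixed, and a drop
means a fall of $D_b$ within $o(n)$ bits of significance, at significance
$\Omega(n)$.
\begin{center}
\small
\begin{tabular}{l|l|l}
 & unrelated strings & prefixes of a sequence\\ \hline
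limit of the rescaled graphs & need not be convex & convex (Theorem~\ref{th.convex})\\
largest $\liminf D_{\eps n}/n$ & $1-\eps$ & $(1-\sqrt\eps)^2$ (Theorem~\ref{th.sqrt})\\
drop of $\gamma n$ for all large $n$ & iff $\gamma<1$ & iff $\gamma<1/4$ (Theorem~\ref{th.drop})
\end{tabular}
\end{center}
The second line also settles, at linear significance, the one-bit gap of
\cite{ASV13} along a sequence (Corollary~\ref{cor.gap}) and how nonstochastic
all prefixes of a sequence can be (Corollary~\ref{cor.stoch}).

Section~\ref{sect.prel} fixes notation and recalls known facts.
Section~\ref{sect.label} proves the correspondence between sequences and
labelings, and Section~\ref{sect.graph} draws the consequences.

\section{Preliminaries}\label{sect.prel}
Strings are finite, sequences are infinite, and both are binary. The length
of a string $x$ is $|x|$, and $X_n$ is the prefix of length $n$ of a sequence
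$X$. Positions are numbered from 1, and $\nn=\{0,1,2,\ldots\}$. Logarithms are
to base 2. Inside $O(\cdot)$ we read $\log n$ as $\log(n+2)$.

\subsection{Kolmogorov Complexity}
For background see \cite{LV08}. As in \cite{ASV13}, $U$ is an optimal prefix
machine that simulates $t$ steps of any other prefix machine in $O(t\log t)$
steps. Reading or printing a bit takes at least one step. We write
$U^t(p)=x$ if the program $p$ halts with output $x$ within $t$ steps, and
\[
K^t(x)=\min\{|p|:U^t(p)=x\},\qquad Q^t(x)=\sum_{U^t(p)=x}2^{-|p|}.
\]
The minimum of the empty set is $\infty$. The prefix complexity is
$K(x)=\min_t K^t(x)$. By the Kraft inequality at most $2^a$ halting programs
have length at most $a$. Fix a computable nondecreasing function
$\tau(n)\ge n$ that allows time for literal printing, so that
$K^{\tau(n)}(x)\le n+O(\log n)$ whenever $|x|=n$.

\subsection{The Busy Beaver Scale}
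Let $BB(k)$ be the largest running time of a halting program of length at most
$k$, or 0 if there is none. Let $bb(t)=\min\{k\in\nn:BB(k)\ge t\}$. If $\psi$
is a partial computable function with values in $\nn$, then on its domain
\begin{equation}\label{eq.bb}
\psi(y)\le BB(K(y)+O(1)),
\end{equation}
because a program can compute $y$ and then print $\psi(y)$ zeros. Since
$K(BB(k))\le k+O(1)$, it follows for every total computable $f$ that
\begin{equation}\label{eq.bb2}
f(BB(k),n)\le BB(k+O(\log n)).
\end{equation}

\subsection{Logical Depth}
We use Bennett's final definition, which is version 2 in \cite{ASV13}.
\begin{definition}
\rm
The {\em logical depth} of $x$ at significance $b\ge0$ is
\[
\ld{b}(x)=\min\{t: U^t(p)=x \mbox{ for some $p$ with } |p|\le K(p)+b\}.
\]
Its value on the Busy Beaver scale is $D_b(x)=bb(\ld{b}(x))$.
\end{definition}
The next lemma is known; see \cite{Be88}, Lemma~3, and \cite{VS17}, Section~5.
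We include a proof of the form we need.

\begin{lemma}\label{lem.known}
Let $|x|=n$ and $b,k\ge0$.

{\rm (i)} If $K^{BB(k)}(x)\le K(x)+b$, then $D_{b+O(1)}(x)\le k$.

{\rm (ii)} If $D_b(x)\le k$, then $K^{BB(k+O(\log n))}(x)\le K(x)+b+O(\log n)$.
\end{lemma}
\begin{proof}
(i) Every program $p$ for $x$ satisfies $K(x)\le K(p)+O(1)$.

(ii) Let $t=\max\{BB(k),\tau(n)\}$, and let $m$ be the integer with
$2^{-m}\le Q^t(x)<2^{-m+1}$. Then $0\le m\le n+O(\log n)$. Give weight
$2^{m-1-|p|}$ to every $p$ such that $U^d(p)=x$ for some $d$ with
$Q^d(x)<2^{-m+1}$. These weights are semicomputable from below given $x,m$,
and their sum is at most 1. By the conditional Coding Theorem,
$K(p)\le K(x)+|p|-m+O(\log n)$ whenever $U^t(p)=x$. One such $p$ has
$|p|\le K(p)+b$. Hence $m\le K(x)+b+O(\log n)$.

Now list the strings $y$ with $Q^d(y)\ge2^{-m}$, for $d=1,2,\ldots$ in turn.
The list has at most $2^m$ members, and $x$ appears by stage $t$. So $m$ and an
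$m$-bit index form a program for $x$ whose running time is bounded by a
computable function of $BB(k)$ and $n$. Apply \eqref{eq.bb2}.
\end{proof}

\section{The Depth of Individual Bits}\label{sect.label}

\begin{definition}
\rm
A {\em labeling} is a function $\lambda:\{1,2,\ldots\}\to\nn\cup\{\infty\}$.
Position $i$ is {\em free} if $\lambda(i)=\infty$, and $r(n)$ is the number of
free positions $i\le n$. The labeling is {\em admissible} if
$\lambda(i)\le r(i)$ for every $i$ that is not free. For real $k,b\ge0$ put
\[
G(n,k)=\#\{i\le n:k<\lambda(i)<\infty\},\qquad
L_b(n)=\min\{k\in\nn:G(n,k)\le b\}.
\]
\end{definition}
For integer $b$, the number $L_b(n)$ is the $(b+1)$st largest finite label
among the first $n$, counted with multiplicity, or 0 if there are not that
many. For an admissible labeling, $G(n,k)=0$ whenever $k\ge r(n)$.

\begin{definition}\label{def.follow}
\rm
A sequence $X$ {\em follows} $\lambda$ with precision $e(n)$ if, for all
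$n\ge1$ and $b\ge0$, writing $e=e(n)$,
\[
|K(X_n)-r(n)|\le e,\qquad D_{b+e}(X_n)\le L_b(n)+e,\qquad
L_{b+e}(n)\le D_b(X_n)+e.
\]
\end{definition}
Since $L_b(n)\le k$ is equivalent to $G(n,k)\le b$, the last two conditions say
that for all $b,k\ge0$
\begin{align}
G(n,k)\le b\ &\Longrightarrow\ D_{b+e}(X_n)\le k+e,\label{eq.F1}\\
D_b(X_n)\le k\ &\Longrightarrow\ G(n,k+e)\le b+e.\label{eq.F2}
\end{align}
To establish these implications it suffices to consider integer $k$.

\subsection{From Sequences to Labelings}
Extra time saves at least as many bits on a string as on a prefix of it, up to
a small error. The counting argument behind this is the one for time-bounded
symmetry of information, which B\'edard, following Longpr\'e, carried out on
the Busy Beaver scale (\cite{Be20}, Section~3.1). It changes the time bound,
and a small change in time can cause a large change in complexity. We avoid
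this by choosing the time bounds as in the Gap Theorem \cite{Bo72}.

\begin{lemma}\label{lem.monge}
For every sequence $X$ there are times $T_k$ $(k\in\nn)$ with
$BB(k)\le T_k\le BB(k+O(\log k))$ such that $A(n,k)=K^{T_k}(X_n)$ has the
following properties. We have $A(1,k)=O(1)$, and for $1\le m\le n\le2^k$ and
$k\le k'$ the values below are finite and satisfy
\begin{gather}
-c\le A(n,k)-A(m,k)\le n-m+c,\label{eq.lip}\\
A(n,k')-A(m,k')\le A(n,k)-A(m,k)+c,\label{eq.monge}
\end{gather}
where $c=O(\log n)$. The hidden constants depend only on $U$.
\end{lemma}
\begin{proof}
We first show that there is a computable nondecreasing $f(t)\ge t$ such that,
for every string $y$ of length $n$, its prefix $x$ of length $m$, and
$\tau(n)\le t\le t'$,
\begin{align*}
K^{f(t)}(x)&\le K^t(y)+O(\log n),\\
K^{f(t)}(y)&\le K^t(x)+n-m+O(\log n),\\
K^{f(t)}(x)+K^{f(t')}(y)&\le K^t(y)+K^{t'}(x)+O(\log n).
\end{align*}
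The first two follow by deleting and appending bits. For the third, let
$a=K^t(y)=O(n)$, and let $S_d$ be the set of $n$-bit strings $z$ with
$K^d(z)\le a$. These sets increase with $d$ and have at most $2^a$ elements.
Choose $l\in\nn$ such that the number of extensions of $x$ in $S_t$ lies in
$[2^l,2^{l+1})$. At most $2^{a-l}$ strings of length $m$ ever acquire $2^l$
extensions, and $x$ does so by stage $t$. Thus $x$ is computed from
$a,l,m,n$ and an index of $a-l$ bits, in time bounded by a computable function
of $t$. Also, $y$ is computed from these four numbers, a program for $x$ of
length $K^{t'}(x)$, and an index of $l+1$ bits among the extensions of $x$ in
order of appearance. This takes time bounded by a computable function of $t'$.
Adding the two lengths gives the third inequality.

Put $t_0=\max\{BB(k),\tau(2^k)\}$. Let $T_k$ be the least $t\ge t_0$ such that
$K^{f(t)}(X_n)=K^t(X_n)$ for all $n\le2^k$. The nonnegative integer
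$\sum_{n\le2^k}K^t(X_n)$ is nonincreasing in $t$ and is $O(4^k)$ at $t_0$.
Hence one of the first $O(4^k)$ terms of $t_0,f(t_0),f(f(t_0)),\ldots$
qualifies, and $T_k\le BB(k+O(\log k))$ by \eqref{eq.bb2}. A time that
qualifies for $k'$ also qualifies for $k\le k'$, so $T_k\le T_{k'}$. Substitute
$t=T_k$ and $t'=T_{k'}$ in the three inequalities.
\end{proof}

If $c$ were 0, then $A(i,k)-A(i-1,k)$ would be a nonincreasing function of $k$
with values 0 and 1, and the place where it falls would be the label of $i$.
As it is, the error exceeds the increment of every single position. The next
lemma removes the errors at the price of one logarithmic factor. A rounding
theorem of a similar kind, for doubly stochastic matrices, is due to Maga
\cite{Ma26}. Here the corresponding matrix of mixed differences may have
negative entries.

\begin{lemma}\label{lem.round}
Let $N=2^s$ and $c\ge0$. Let $A(n,k)$, for $0\le n\le N$ and $0\le k\le R$, be
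integers that satisfy \eqref{eq.lip} and \eqref{eq.monge} for all $m\le n$ and
$k\le k'$. Then there are $\mu(1),\ldots,\mu(N)\in\{0,\ldots,R,\infty\}$ such
that, for all $n$ and $k$,
\[
\bigl|A(n,k)-A(0,k)-\#\{i\le n:\mu(i)>k\}\bigr|\le 2c(s+1).
\]
For $n=N$ the left side is at most $2c$.
\end{lemma}
\begin{proof}
Put $A_n(k)=A(n,k)-A(0,k)$ for $0\le k\le R$, and $A_n(-1)=n$. Extend $A_n$ to
all integers by the rule
\begin{equation}\label{eq.period}
A_n(k+R+2)=A_n(k)-n.
\end{equation}
Then $A_n(R+1)=0$, and $A_0$ is identically zero. For $m\le n$ and all integers
$k\le k'$,
\begin{equation}\label{eq.almost}
(A_n-A_m)(k')\le(A_n-A_m)(k)+2c.
\end{equation}
Indeed, for $-1\le k\le k'\le R+1$ the hypotheses give this with $c$ in place
of $2c$. A whole period lowers $A_n-A_m$ by $n-m\ge0$. What is left of
$[k,k']$ after removing whole periods splits into at most two intervals, each a
translate by whole periods of a subinterval of $[-1,R+1]$.

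We construct integer-valued functions $B_0,\ldots,B_N$ that obey the rule
\eqref{eq.period}, such that $B_n-B_m$ is nonincreasing for $m\le n$. Start
with $B_0=0$ and $B_N(k)=\min_{j\le k}A_N(j)$. By \eqref{eq.almost} we have
$0\le A_N-B_N\le2c$. We fill in the other functions by $s$ rounds of bisection.

Let $l<u$ be neighbors among the indices treated so far, with $A_l-B_l$ and
$A_u-B_u$ taking values in $[0,\omega]$. For $m=(l+u)/2$ define
\[
B_m(k)=\min_{j\in\mathbb Z}
\Bigl[A_m(j)+\max\{B_l(k)-B_l(j),\ B_u(k)-B_u(j)\}\Bigr].
\]
For $j=k$ the bracket equals $A_m(k)$. For $j\le k$ it is at least
\[
A_m(j)+A_l(k)-A_l(j)-\omega\ \ge\ A_m(k)-\omega-2c,
\]
by \eqref{eq.almost} for $A_m-A_l$. For $j\ge k$ it is at least
\[
A_m(j)+A_u(k)-A_u(j)-\omega\ \ge\ A_m(k)-\omega-2c,
\]
by \eqref{eq.almost} for $A_u-A_m$. So the minimum exists and
$0\le A_m-B_m\le\omega+2c$. Since $B_u-B_l$ is nonincreasing, for fixed $j$ the
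bracket minus $B_l(k)$ is nonincreasing in $k$, and the bracket minus $B_u(k)$
is nondecreasing in $k$. Both properties pass to the minimum. Hence $B_m-B_l$
and $B_u-B_m$ are nonincreasing. Shifting $j$ and $k$ together by $R+2$ shows
that $B_m$ obeys \eqref{eq.period}.

After $s$ rounds, $0\le A_n-B_n\le2c(s+1)$ for all $n$. The integer-valued
nonincreasing function $B_i-B_{i-1}$ falls by exactly 1 between $-1$ and
$R+1$. Let $\mu(i)\in\{0,\ldots,R+1\}$ be such that the fall occurs between
$\mu(i)-1$ and $\mu(i)$. Then for $0\le k\le R$
\[
\#\{i\le n:\mu(i)>k\}=B_n(k)-B_n(R+1).
\]
This differs from $A_n(k)=A_n(k)-A_n(R+1)$ by at most $2c(s+1)$, and by at most
$2c$ if $n=N$. Finally, rename the label $R+1$ as $\infty$.
\end{proof}

\begin{theorem}\label{th.label}
Every sequence follows an admissible labeling with precision $O(\log^2n)$. The
hidden constant depends only on $U$.
\end{theorem}
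\begin{proof}
Take $A$ from Lemma~\ref{lem.monge}. A shortest program for $X_n$ halts within
$BB(K(X_n))$ steps, so $A(n,k)=K(X_n)$ for $k\ge K(X_n)$. For each $s\ge0$ apply
Lemma~\ref{lem.round}, with $c=O(s+1)$, to the array
\[
A(2^s+n,\max\{k,s+1\}),\qquad 0\le n\le2^s,\quad 0\le k\le R,
\]
where $R=\max\{K(X_n):n\le2^{s+1}\}$. This labels the positions in
$(2^s,2^{s+1}]$. The estimates remain true for $k>R$, since neither the array
nor the counts change there. Give position 1 the label 0. Call the resulting
labeling $\mu$, and denote its counting functions by $r$ and $G_\mu$.

If $k\ge\log n$ is an integer, then $\max\{k,s+1\}=k$ for every block that
meets $[1,n]$, so the increments of $A(\cdot,k)$ over the blocks telescope. Each
complete block contributes an error $O(\log n)$, and the last block contributes
$O(\log^2n)$. Thus there is a nondecreasing integer function
$E(n)=O(\log^2n)$, with $E(n)\ge\log n$, such that
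$|A(n,k)-r(n)-G_\mu(n,k)|\le E(n)$. Taking $k$ large gives
$|K(X_n)-r(n)|\le E(n)$. Hence
\begin{equation}\label{eq.mu}
|A(n,k)-K(X_n)-G_\mu(n,k)|\le2E(n)\qquad(k\ge\log n).
\end{equation}
In particular, since $r(n)+E(n)\ge K(X_n)$,
\begin{equation}\label{eq.few}
G_\mu(n,r(n)+E(n))\le2E(n).
\end{equation}

Let $\lambda$ have the same free positions as $\mu$, and let
$\lambda(i)=\min\{\mu(i),r(i)\}$ elsewhere. It is admissible, and with $E=E(n)$
\begin{equation}\label{eq.trunc}
G_\mu(n,k+E)-2E\le G_\lambda(n,k)\le G_\mu(n,k).
\end{equation}
The right inequality is clear. For the left one, let $m\le n$ be largest with
$r(m)\le k$. A position $i$ counted by $G_\mu(n,k+E)$ but not by
$G_\lambda(n,k)$ has $r(i)\le k$. So $i\le m$ and $\mu(i)>r(m)+E(m)$, and by
\eqref{eq.few} there are at most $2E$ such positions.

To prove \eqref{eq.F1}, let $G_\lambda(n,k)\le b$. We may assume $k\le n$. By
\eqref{eq.trunc} and \eqref{eq.mu} we have $A(n,k+E)\le K(X_n)+b+4E$. Then
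Lemma~\ref{lem.known}(i) gives $D_{b+4E+O(1)}(X_n)\le k+E+O(\log n)$.

To prove \eqref{eq.F2}, let $D_b(X_n)\le k$. By Lemma~\ref{lem.known}(ii) there
is an integer $k'=k+O(\log n)$ with $k'\ge\log n$ and
$A(n,k')\le K(X_n)+b+O(\log n)$. By \eqref{eq.mu} and \eqref{eq.trunc} we get
$G_\lambda(n,k')\le b+2E+O(\log n)$.
\end{proof}

\subsection{From Labelings to Sequences}
For the converse we maintain a candidate sequence and revise it when too many
of its variants turn out to have short fast programs. The method of counting
the revisions of a nested family of candidate sets is due to Vereshchagin and
Vit\'anyi \cite{VV04,VV10}; see also \cite{VS17}, Section~6.2. They treat a
single length. We need one construction for all lengths, in which each level
depends on only a limited part of the labeling.

Let $h(n)$ be either $\lceil3\log(2n)\rceil$ or
$\lceil3\log(2n)+n^{3/4}\rceil$. In both cases $\sum_{n\ge1}2^{-h(n)}<1/4$. Let
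$\ell(k)$ be the number of $n\ge1$ with $h(n)\le k$.

\begin{lemma}\label{lem.build}
Let $\lambda$ be an admissible labeling with
$K(\lambda(1),\ldots,\lambda(\ell(k)))=O(h(k))$. Then some sequence follows
$\lambda$ with precision $O(h(n))$.
\end{lemma}
\begin{proof}
Put $P(n,k)=r(n)+G(n,k)$, which is nonincreasing in $k$. This is the intended
value of $K^{BB(k)}(X_n)$. For $k\in\nn$ let
\[
I_k=\{i\le\ell(k):\min\{\lambda(i),r(i)\}\le k\}.
\]
These finite sets increase with $k$, they exhaust all positions, and $I_0$ is
empty. For $n\le\ell(k)$, the number of positions $i\le n$ outside $I_k$ is
$F(n,k)=G(n,k)+\max\{r(n)-k,0\}$. By admissibility,
\begin{equation}\label{eq.FP}
k+F(n,k)=\max\{k,P(n,k)\}.
\end{equation}

{\em Banned strings.} Let $BB_t(j)$ be the largest running time not exceeding
$t$ of a halting program of length at most $j$, or 0 if there is none. At stage
$t$, a string $y$ of length $n$ is {\em banned by level} $j\ge h(n)$ if
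\[
K^{BB_t(j)}(y)\le P(n,j)-2h(n).
\]
Let $W_t(n)$ be the set of $n$-bit strings banned by some level at stage $t$.
It increases with $t$. It is computable from $t$ and
$\lambda(1),\ldots,\lambda(n)$, because all levels $j\ge\max\{n,t,h(n)\}$ ban the
same strings. For $k\ge h(n)$, an $n$-bit string that is ever banned by a level
$j\ge k$ has complexity at most $P(n,k)-2h(n)$. By \eqref{eq.FP} the number of
such strings is at most
\begin{equation}\label{eq.count}
2^{F(n,k)+k-2h(n)}.
\end{equation}

{\em The construction.} Given $z:I_k\to\{0,1\}$, let $Z$ be the random sequence
that agrees with $z$ on $I_k$ and has independent fair bits elsewhere. Define
\[
\Phi_k^t(z)=\sum_{n\le\ell(k)}\Pr[Z_n\in W_t(n)],\qquad
\theta_k=\sum_{n\le\ell(k)}2^{-h(n)}+\sum_{j=1}^k\frac1{4j^2}<1.
\]
Let $k\ge1$ and $z:I_{k-1}\to\{0,1\}$. The average of $\Phi_k^t$ over the
extensions of $z$ to $I_k$ equals $\Phi_{k-1}^t(z)$ plus one term for each $n$
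with $h(n)=k$. That term is at most $2^{-h(n)}$, since
$|W_t(n)|\le2^{F(n,k)-h(n)}$ by \eqref{eq.count} and at least $F(n,k)$ of the
first $n$ bits are random. Therefore, if $\Phi_{k-1}^t(z)\le\theta_{k-1}$, then
some extension $z'$ of $z$ has
\begin{equation}\label{eq.reset}
\Phi_k^t(z')\le\theta_k-\frac1{4k^2}.
\end{equation}

At each stage $t=0,1,\ldots$ we define assignments $z_k^t:I_k\to\{0,1\}$ for
$k=0,1,\ldots$, each extending the one before, with
$\Phi_k^t(z_k^t)\le\theta_k$. The assignment $z_0^t$ is empty. For $k\ge1$ we
keep $z_k^t=z_k^{t-1}$ if $t>0$, this assignment extends $z_{k-1}^t$, and
$\Phi_k^t(z_k^{t-1})\le\theta_k$. Otherwise we {\em reset} level $k$: we let
$z_k^t$ be the lexicographically first extension of $z_{k-1}^t$ that satisfies
\eqref{eq.reset}. The levels up to $k$ can be simulated from $k$ and
$\lambda(1),\ldots,\lambda(\ell(k))$.

{\em Counting resets.} Let $N_k$ be the number of resets of level $k$, with
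$N_0=1$ for stage 0. Consider a reset of level $k$ at a stage $t>0$ at which
level $k-1$ is not reset. Let $t'<t$ be the stage of the preceding reset of
level $k$, and let $z$ be the assignment chosen then. We have
$\Phi_k^t(z)-\Phi_k^{t'}(z)>1/(4k^2)$. The intervals $(t',t]$ obtained in this
way are disjoint, so at most $2^k$ of them contain the running time of a
program of length at most $k$. In each of the others $BB_t(j)=BB_{t'}(j)$ for
all $j\le k$, and the increase is due to strings newly banned by levels $j>k$.
Such a string, of length $n\le\ell(k)$, contributes at most $2^{-F(n,k)}$, and
it contributes to only one interval. By \eqref{eq.count} all these
contributions sum to at most $\sum_n2^{k-2h(n)}\le2^k/4$. Thus
\[
N_k\le N_{k-1}+2^k+k^22^k,\qquad\mbox{and so}\qquad N_k=O(k^22^k).
\]
In particular, each $z_k^t$ has a final value $z_k$. Let $X$ be the union of
the $z_k$.

{\em Lower bound.} Given $n$, choose $k$ with $[1,n]\subseteq I_k$. Since
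$\Phi_k^t(z_k)<1$ for all large $t$, the string $X_n$ is never banned. Hence
\begin{equation}\label{eq.lower}
K^{BB(j)}(X_n)>P(n,j)-2h(n)\qquad(j\ge h(n)).
\end{equation}

{\em Upper bound.} Let $h(n)\le k\le n+h(n)$. The tuple
$(n,k,N_k,\lambda(1),\ldots,\lambda(\ell(k)))$ has complexity at most
$k+O(h(n))$. From it we find $z_k$ by simulating the construction up to the
last reset of level $k$. Another $F(n,k)$ bits, given literally, determine
$X_n$. The largest running time of this program over all choices of those bits
is a partial computable function of the tuple. By \eqref{eq.bb} and
\eqref{eq.FP},
\begin{equation}\label{eq.upper}
K^{BB(k+O(h(n)))}(X_n)\le\max\{k,P(n,k)\}+O(h(n)).
\end{equation}

{\em Verification.} Taking $j$ large in \eqref{eq.lower} and $k=r(n)+h(n)$ in
\eqref{eq.upper} gives $|K(X_n)-r(n)|=O(h(n))$. Suppose $G(n,k)\le b$, where we
may assume $k\le r(n)$. Then \eqref{eq.upper}, applied at $k+h(n)$, yields
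$K^{BB(k+O(h(n)))}(X_n)\le K(X_n)+b+O(h(n))$, and Lemma~\ref{lem.known}(i)
gives \eqref{eq.F1}. Suppose $D_b(X_n)\le k$. By Lemma~\ref{lem.known}(ii) and
\eqref{eq.lower}, some $j=k+O(h(n))$ satisfies $P(n,j)\le K(X_n)+b+O(h(n))$.
Subtracting $r(n)$ gives \eqref{eq.F2}.
\end{proof}

\begin{theorem}\label{th.realize}
Every admissible labeling is followed by some sequence with precision
$O(n^{3/4})$. Every computable admissible labeling is followed by some sequence
with precision $O(\log n)$, where the constant may depend on the labeling.
\end{theorem}
\begin{proof}
For computable $\lambda$ we have
$K(\lambda(1),\ldots,\lambda(\ell(k)))=O(\log k)$, so Lemma~\ref{lem.build}
applies with the first choice of $h$.

For arbitrary admissible $\lambda$ define $\lambda'$ as follows. In each block
$(s^4,(s+1)^4]$, $s\ge1$, round the finite labels down to multiples of $s^3$,
and then sort the labels of the block in nonincreasing order. The free
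positions move to the front of the block, so $\lambda'$ is admissible. A block
now contains $O(s)$ different labels and is determined by their
multiplicities. Hence the first $m$ labels of $\lambda'$ have complexity
$O(m^{1/2}\log m)$. With the second choice of $h$ we have $\ell(k)\le k^{4/3}$,
so Lemma~\ref{lem.build} gives a sequence $X$ that follows $\lambda'$ with
precision $O(n^{3/4})$. For some $w=O(n^{3/4})$, the counting functions
$r',G'$ of $\lambda'$ satisfy
\[
|r(n)-r'(n)|\le w,\qquad G(n,k+w)-w\le G'(n,k)\le G(n,k)+w.
\]
Therefore $X$ also follows $\lambda$ with precision $O(n^{3/4})$.
\end{proof}

\section{The Graph of Logical Depth along a Sequence}\label{sect.graph}

Call a nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$ a
{\em limit graph} of $X$ if $D_{\beta n}(X_n)/n\to\varphi(\beta)$ at every
continuity point $\beta$ of $\varphi$. For unrelated strings, condition (i)
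below is the only restriction, by \cite{VV04}.

\begin{theorem}\label{th.convex}
A nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$ is a limit graph of
some sequence if and only if

{\rm (i)} for some $\kappa\in[0,1]$ we have $\varphi\le\kappa$, and
$\varphi(\beta)=0$ for all $\beta>1-\kappa$; and

{\rm (ii)} $\varphi$ is convex.
\end{theorem}
\begin{proof}
For $\varphi$ satisfying (i) and $\alpha>0$, put
$g(\alpha)=\inf\{\beta>0:\varphi(\beta)<\alpha\}$. This function is finite and
nonincreasing. We have $\beta>g(\alpha)$ exactly when $\alpha$ exceeds the left
limit of $\varphi$ at $\beta$. A function is convex exactly when the region
strictly above its graph is convex, and a convex function on $(0,\infty)$ is
continuous. It follows that $g$ is convex if and only if $\varphi$ is.

(Only if) Let $X$ have limit graph $\varphi$, and take a labeling from
Theorem~\ref{th.label}. Let $\kappa$ be a limit point of $r(n)/n$. Since
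$G(n,r(n))=0$ and $G(n,0)\le n-r(n)$, condition (i) follows from
\eqref{eq.F1}.

If $\alpha$ is a continuity point of $g$ and $\alpha_n\to\alpha$, then
\begin{equation}\label{eq.g}
G(n,\alpha_nn)/n\to g(\alpha).
\end{equation}
To see this, let $\beta$ be a continuity point of $\varphi$. If
$\beta>g(\alpha)$, then $\varphi(\beta)<\alpha$, and \eqref{eq.F2} gives
$G(n,\alpha_nn)\le\beta n+o(n)$. If $\beta<g(\alpha)$, then
$\varphi(\beta)>\alpha$ by the continuity of $g$ at $\alpha$, and \eqref{eq.F1}
gives $G(n,\alpha_nn)\ge\beta n-o(n)$.

Fix $q>1$, and choose $a>0$ such that all points $a_j=aq^j$, $j\in\mathbb Z$,
are continuity points of $g$. The first $\lfloor n/q\rfloor$ positions have no
more labels in $(a_{j-1}n,a_jn]$ than the first $n$ positions have. Dividing by
$n$ and using \eqref{eq.g}, we obtain
\[
\frac{g(a_j)-g(a_{j+1})}{q}\le g(a_{j-1})-g(a_j).
\]
Since $a_{j+1}-a_j=q(a_j-a_{j-1})$, the piecewise linear interpolation of $g$ at
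the points $a_j$ is convex. As $q\to1$, these interpolations converge to $g$ at
its continuity points. So $g$ satisfies the convexity inequality on a dense
set. Being monotone, it then has no jumps and is convex.

(If) For $\varphi=0$ take the sequence of zeros. Otherwise $0<\kappa<1$. The
function $g$ is convex, is at most $1-\kappa$, and vanishes on
$[\kappa,\infty)$. Let $\pi(a)=g(a)-ag'(a)$, where $g'$ is the right derivative.
This is the height at 0 of the tangent to $g$ at $a$. Thus $\pi$ is
nonincreasing and right-continuous, takes values in $[0,1-\kappa]$, and vanishes
on $[\kappa,\infty)$. So there are independent random variables
$\xi_1,\xi_2,\ldots$ with values in $[0,\kappa]\cup\{\infty\}$ such that
\[
\Pr[\xi_i=\infty]=\kappa,\qquad \Pr[a<\xi_i<\infty]=\pi(a)\quad(a>0).
\]
Make $i$ free if $\xi_i=\infty$, and otherwise let
$\lambda(i)=\lfloor\xi_i\,r(i)/\kappa\rfloor$. This labeling is admissible. By
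Hoeffding's inequality and the Borel--Cantelli lemma, almost surely
$r(n)/n\to\kappa$ and, for all rational $\alpha>0$,
\[
\frac1n\#\{i\le n:\alpha n<i\xi_i<\infty\}\ \to\
\int_0^1\pi(\alpha/u)\,du=g(\alpha).
\]
The last equality holds because $\pi(\alpha/u)$ is almost everywhere the
derivative of the Lipschitz function $u\,g(\alpha/u)$ on $(0,1]$. Fix such an
outcome. The finite labels are $i\xi_i+o(i)$ and $g$ is continuous, so
$G(n,\alpha n)/n\to g(\alpha)$ for all $\alpha>0$.

Let $X$ follow $\lambda$ with precision $o(n)$, by Theorem~\ref{th.realize}.
If $\alpha>\varphi(\beta)$, then $g(\alpha)<\beta$, and \eqref{eq.F1} gives
$\limsup D_{\beta n}(X_n)/n\le\alpha$. If $0<\alpha<\varphi(\beta)$, then
$g(\alpha)>\beta$, and \eqref{eq.F2} gives
$\liminf D_{\beta n}(X_n)/n\ge\alpha$.
\end{proof}

The next two theorems make no assumption of convergence.

\begin{theorem}\label{th.sqrt}
Let $0<\eps<1$. Every sequence $X$ satisfies
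\[
\liminf_{n\to\infty}\frac{D_{\eps n}(X_n)}n\le(1-\sqrt\eps)^2.
\]
For some sequence the limit exists and equals $(1-\sqrt\eps)^2$.
\end{theorem}
\begin{proof}
Suppose that the lower limit exceeds $\delta>0$, and let $0<\eps'<\eps$. Take a
labeling from Theorem~\ref{th.label}. By \eqref{eq.F1} we have
$G(n,\delta n)\ge\eps'n$ for all large $n$, and so $r(n)>\delta n$. Put
$\kappa=\limsup r(n)/n$, so that $\delta\le\kappa\le1$.

For large $n$, let $m<n$ be largest with $r(m)\le\delta n$. Then
$r(m)=\lfloor\delta n\rfloor$, and therefore $m\ge(\delta/\kappa)n-o(n)$. By
admissibility, every position counted by $G(n,\delta n)$ lies beyond $m$. These
positions are not free, so
\[
\eps'n\le(n-r(n))-(m-r(m)).
\]
Divide by $n$ and let $n$ run through a subsequence on which
$r(n)/n\to\kappa$. This gives
\[
\eps'\le1-\kappa-\frac\delta\kappa+\delta\le(1-\sqrt\delta)^2.
\]
Letting $\eps'\to\eps$, we get $\delta\le(1-\sqrt\eps)^2$, which proves the
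bound.

For the second statement apply Theorem~\ref{th.convex} with
$\kappa=1-\sqrt\eps$ and
$\varphi(\beta)=\kappa\max\{1-\beta/\sqrt\eps,\,0\}$.
\end{proof}

The gap studied in \cite{ASV13,ASV17} is measured in steps. Restricted to
significance at least $\eps|x|$, it is
\[
\mathrm{gap}_\eps(x)=\max\{\ld{b}(x)-\ld{b+1}(x):b\ge\eps|x|\}.
\]
\begin{corollary}\label{cor.gap}
Theorem~\ref{th.sqrt} holds with $bb(\mathrm{gap}_\eps(X_n))$ in place of
$D_{\eps n}(X_n)$.
\end{corollary}
\begin{proof}
Let $n=|x|$ be large. The depth of $x$ is at most $\tau(n)$ at significance
$2n$. Hence
$\mathrm{gap}_\eps(x)\le\ld{\eps n}(x)\le\tau(n)+2n\,\mathrm{gap}_\eps(x)$. By
\eqref{eq.bb2}, the numbers $bb(\mathrm{gap}_\eps(x))$ and $D_{\eps n}(x)$
differ by $O(\log n)$.
\end{proof}

Following Kolmogorov, a string $x$ is {\em $(k,b)$-stochastic} if it belongs to
a finite set $S$ with $K(S)\le k$ and $\log|S|-K(x|S)\le b$. Let $s_b(x)$ be the
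least such $k$. It is known that for $|x|=n$ we have
$s_{b+O(\log n)}(x)\le D_b(x)+O(\log n)$, and the same with $s$ and $D$
exchanged (\cite{VV04,ABST17}; see \cite{VS17}, Sections 3.4, 5.2, and 5.3).
Long individual strings can fail to be $(\delta n,\eps n)$-stochastic whenever
$\delta+\eps<1$ \cite{VV04}. Applying Theorem~\ref{th.sqrt} with a slightly
larger or smaller $\eps$ gives the threshold for prefixes.

\begin{corollary}\label{cor.stoch}
Let $0<\delta,\eps<1$. If $\sqrt\delta+\sqrt\eps<1$, then there is a sequence
$X$ such that $X_n$ is $(\delta n,\eps n)$-stochastic for only finitely many
$n$. If $\sqrt\delta+\sqrt\eps>1$, then there is no such sequence.
\end{corollary}

A large depth forces a large gap in steps, as the proof of
Corollary~\ref{cor.gap} shows. A sudden fall on the Busy Beaver scale is a much
stronger form of instability.

\begin{definition}
\rm
Let $\gamma>0$. A sequence $X$ {\em keeps a drop} of height $\gamma$ at
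significance $b_n$, with width $w_n\ge0$, if
$D_{b_n}(X_n)-D_{b_n+w_n}(X_n)\ge\gamma n$ for all large $n$.
\end{definition}
Unrelated strings can have drops of any height below $1-\eps$, of logarithmic
width, at significance $\eps n$, and ending at $D=O(\log n)$. Along a sequence
the drop is lower, it cannot end near zero, and its location has to jump.

\begin{theorem}\label{th.drop}
Let $\eps>0$, and let $X$ keep a drop of height $\gamma$ at significance
$b_n\ge\eps n$, with width $w_n=o(n)$. Then

{\rm (i)} $\gamma\le(1-\eps)/4$;

{\rm (ii)} $D_{b_n+w_n}(X_n)\ge\gamma^2n/2-o(n)$;

{\rm (iii)} $\limsup|b_{n+1}-b_n|/n>0$.

\noindent
Conversely, for every $0<\gamma<1/4$ there are $\eps>0$ and a sequence that
keeps a drop of height $\gamma$ at some significance $b_n\ge\eps n$, with width
$O(\log n)$.
\end{theorem}
\begin{proof}
Take a labeling from Theorem~\ref{th.label}, with precision $e=e(n)$. For large
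$n$ put $u_n=D_{b_n+w_n}(X_n)+e$ and $v_n=D_{b_n}(X_n)-e-1$. By \eqref{eq.F2}
we have $G(n,u_n)\le b_n+w_n+e$, and by \eqref{eq.F1} we have
$G(n,v_n)>b_n-e$. Hence
\begin{equation}\label{eq.hole}
v_n-u_n\ge\gamma n-o(n),\qquad
G(n,k)=b_n+o(n)\ \mbox{ uniformly for }u_n\le k\le v_n.
\end{equation}
In particular, only $o(n)$ of the first $n$ labels lie in $(u_n,v_n]$. By
admissibility and $r(n)+G(n,v_n)\le n$ we also have
$v_n<r(n)\le\sigma n+o(n)$, where $\sigma=1-\eps$.

(i) Fix an integer $C$ and let $N$ be large. For $1\le i\le j\le C$, only $o(N)$
integers $b\ge0$ have $L_b(iN)\in(u_{jN},v_{jN}]$, because different such $b$
give the labels of different positions up to $jN$. So there is an integer
$b\in[0,\eps N/2]$ for which this happens for no pair $i\le j$. Put $a_0=0$ and
$a_j=L_b(jN)/N$. These numbers are nondecreasing, and $a_j\le\sigma j+o(1)$.
Also $L_b(jN)>v_{jN}$, since $G(jN,v_{jN})>b$. Thus $Na_0,\ldots,Na_j$ pass over
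the interval $(u_{jN},v_{jN}]$ without entering it.

Let $N\to\infty$ and then $C\to\infty$. By \eqref{eq.hole} and compactness
there is an infinite nondecreasing sequence of reals with $a_0=0$ and
\[
a_j\le\sigma j,\qquad \max_{1\le i\le j}(a_i-a_{i-1})\ge\gamma j\qquad(j\ge1).
\]
In particular $\sigma>0$. The rest is the standard argument for the optimality
of doubling in online bidding; see \cite{CK06}. Let $j_1<j_2<\cdots$ be the
indices at which the increment $a_j-a_{j-1}$ exceeds all earlier increments,
and let $y_s=a_{j_s}$. There are infinitely many such indices, $y_s\to\infty$,
and
\[
y_s-y_{s-1}\ge a_{j_s}-a_{j_s-1}\ge\gamma(j_{s+1}-1)\ge
\gamma(y_{s+1}/\sigma-1).
\]
Suppose $\gamma/\sigma>c>1/4$. Then $y_s-y_{s-1}\ge cy_{s+1}$ for large $s$. The
ratios $q_s=y_{s+1}/y_s$ therefore satisfy
$cq_s\le1-1/q_{s-1}\le q_{s-1}/4$. So $q_s\to0$, contradicting $q_s\ge1$.

(ii) Let $n$ be large and $m=\lfloor\gamma n/2\rfloor$, so that $m\le v_n$. At
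least $\eps m-o(n)$ of the first $m$ labels lie in $(v_m,m]$. They cannot all
lie in $(u_n,v_n]$. Hence $u_n>v_m\ge\gamma m-o(n)$.

(iii) Suppose $b_{n+1}-b_n=o(n)$. Fix an integer $C>4/\gamma$ and let $N$ be
large. For $N\le n\le CN$, let $k_n$ be the largest multiple of $\gamma N/2$
that is at most $v_n$. Then $k_n\in[u_n,v_n]$, and $k_n$ takes at most
$2C/\gamma+1$ different values. By \eqref{eq.hole}, for $N\le n<CN$,
\[
|G(N,k_{n+1})-G(N,k_n)|\le|G(n,k_{n+1})-G(n,k_n)|=o(N).
\]
The inequality holds because both sides count the labels between $k_n$ and
$k_{n+1}$, the left side among fewer positions. So $G(N,k_n)$ moves in steps of
size $o(N)$ through a bounded number of values. Its first and last values
therefore differ by $o(N)$. But $G(N,k_N)\ge\eps N-o(N)$, whereas
$G(N,k_{CN})=0$ because $k_{CN}>N$. This is a contradiction.

(Converse) Choose an integer $c\ge2$ with $(1-1/c)^2>4\gamma$. Let position $i$
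be free unless $c$ divides $i$, and in that case let $\lambda(i)$ be the largest
power of two that is at most $r(i)$. This labeling is computable and
admissible. By Theorem~\ref{th.realize}, some $X$ follows it with precision
$e=O(\log n)$.

For large $n$ let $m=\lfloor(1-1/c)n\rfloor$, and let $v$ be the largest power
of two that is at most $r(m)$. Then $v\ge(1-1/c)^2n/2-1$. No label lies
strictly between $v/2$ and $v$, and all multiples of $c$ in $(m,n]$ have label
at least $v$. So $B=G(n,v/2)$ satisfies
\[
B\ge n/c^2-1,\qquad L_B(n)\le v/2,\qquad L_{B-1}(n)\ge v.
\]
By Definition~\ref{def.follow}, for all large $n$,
\[
D_{B-1-e}(X_n)-D_{B+e}(X_n)\ge v/2-2e\ge\gamma n.
\]
Take $b_n=B-1-e$ and $w_n=2e+1$ for these $n$, and $\eps=1/(2c^2)$.
\end{proof}

\section{Conclusion}
With precision $o(n)$ on the Busy Beaver scale, the graphs of logical depth of
the prefixes of a sequence are exactly the sorted initial segments of an
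admissible labeling. Two rules govern them: the redundancy at each level of
depth persists as the sequence grows, and new redundancy is no deeper than the
information accumulated before it. These rules force limit graphs to be convex.
At linear significance they limit the depth that can be kept up to
$(1-\sqrt\eps)^2n+o(n)$, and the height of a drop that can be kept up to less
than a quarter of the length. Both constants are optimal. We do not know
whether the precision $O(\log^2n)$ in Theorem~\ref{th.label} can be lowered to
$O(\log n)$, nor the best height of a drop in Theorem~\ref{th.drop} for a
given $\eps$.

\begin{thebibliography}{99}

\bibitem{ABST17}
L. Antunes, B. Bauwens, A. Souto, and A. Teixeira, Sophistication vs logical
depth, {\em Theory Comput. Syst.}, 60 (2017), 280--298. arXiv:1304.8046.

\bibitem{AMSV09}
L. Antunes, A. Matos, A. Souto, and P.M.B. Vit\'anyi, Depth as randomness
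deficiency, {\em Theory Comput. Syst.}, 45 (2009), 724--739. arXiv:0809.2546.

\bibitem{ASV13}
L. Antunes, A. Souto, and P.M.B. Vit\'anyi, On logical depth and the running
time of shortest programs, arXiv:1310.6976, 2013.

\bibitem{ASV17}
L. Antunes, A. Souto, and P.M.B. Vit\'anyi, On the rate of decrease in logical
depth, {\em Theoret. Comput. Sci.}, 702 (2017), 60--64.

\bibitem{Be20}
C.A. B\'edard, Relativity of depth and sophistication, arXiv:2002.06709, 2020.

\bibitem{Be88}
C.H. Bennett, Logical depth and physical complexity, in {\em The Universal
Turing Machine: A Half-Century Survey}, R. Herken, ed., Oxford University
Press, 1988, 227--257.

\bibitem{Bo72}
A. Borodin, Computational complexity and the existence of complexity gaps,
{\em J. ACM}, 19 (1972), 158--174.

\bibitem{CK06}
M. Chrobak and C. Kenyon-Mathieu, Competitiveness via doubling,
{\em SIGACT News}, 37:4 (2006), 115--126.

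\bibitem{JLL94}
D.W. Juedes, J.I. Lathrop, and J.H. Lutz, Computational depth and
reducibility, {\em Theoret. Comput. Sci.}, 132 (1994), 37--70.

\bibitem{LV08}
M. Li and P.M.B. Vit\'anyi, {\em An Introduction to Kolmogorov Complexity and
Its Applications}, 3rd ed., Springer, 2008.

\bibitem{Ma26}
B. Maga, The planar Gates of Hell problem via recursive matrix sparsification,
arXiv:2612.02393, 2026.

\bibitem{MS17}
P. Moser and F. Stephan, Depth, highness and DNR degrees, {\em Discrete Math.
Theor. Comput. Sci.}, 19:4 (2017), \#2.

\bibitem{VS17}
N.K. Vereshchagin and A. Shen, Algorithmic statistics: forty years later, in
{\em Computability and Complexity}, LNCS 10010, Springer, 2017. Section numbers
refer to arXiv:1607.08077.

\bibitem{VV04}
N.K. Vereshchagin and P.M.B. Vit\'anyi, Kolmogorov's structure functions and
model selection, {\em IEEE Trans. Inform. Theory}, 50 (2004), 3265--3290.

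\bibitem{VV10}
N.K. Vereshchagin and P.M.B. Vit\'anyi, Rate distortion and denoising of
individual data using Kolmogorov complexity, {\em IEEE Trans. Inform. Theory},
56 (2010), 3438--3454.

\bibitem{Vi19}
P.M.B. Vit\'anyi, Logical depth for reversible Turing machines with an
application to the rate of decrease in logical depth for general Turing
machines, arXiv:1908.10805, 2019.

\end{thebibliography}

\end{document}
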